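# Robust duality for semi-infinite optimization with coupled uncertain data, and neighborly embeddings of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duality theorems in robust semi-infinite optimization usually give each constraint an independent uncertain parameter. We determine how much of this independence is needed. Consider convex–concave multiobjective fractional problems in $n$ variables under the closed convex cone constraint qualification. A coupled uncertainty set supports the multiplier rule for all such problems if and only if any $n$ of its parameters can be chosen independently. If $n\ge2$, the index set is a $k$-dimensional cube and the parameters range over $[0,\infty)$, then the least number of continuous linear factors in such a set lies between $(n-1)(k+1)+1$ and $3(n-1)(k+1)+1$. The main step is a polynomial $m$-neighborly embedding of the cube in $\mathbb R^{3m(k+1)}$. This answers a 1982 question of Perles within a factor of three, and replaces the $O(m^2k)$ bound of Kalai and Wigderson by one of optimal order. If only a zero duality gap on compact decision sets is required, $(2n-1)(k+1)$ factors suffice. This number is asymptotically optimal as $n,k\to\infty$ with $k$ a power of two.

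**Keywords** Robust optimization · Semi-infinite optimization · Coupled uncertainty · Neighborly embeddings

## 1 Introduction

Robust optimization asks for decisions that remain feasible for all realizations of uncertain data [1]. Its basic duality principle is that "primal worst equals dual best". In other words, a robust optimum can be certified by Lagrange multipliers belonging to a single realization of the data.

This principle has been established for increasingly general models. Beck and Ben-Tal [2] proved it for convex programs, and Jeyakumar and Li [3] characterized it by a closed convex cone condition. Goberna et al. [4] treated linear semi-infinite programs. Sun, Feng and Teo [5] obtained approximate optimality conditions, duality results and saddle point theorems for multiobjective fractional semi-infinite problems.

These results take the uncertainty to be constraint-wise. For a semi-infinite problem, this means infinitely many independent parameters. Uncertain data that vary over time or space, however, are usually described by finitely many common factors. The certifying scenario in [5] is an arbitrary selection, and it may be impossible in such a model. Coupled uncertainty has mainly been studied for finitely many constraints. For example, Bertsimas, Goyal and Lu [6] characterized the performance of static solutions in two-stage linear problems, and Bertsimas et al. [7] bounded the benefit of coupling. We are thus led to ask which coupled sets preserve robust duality, and how many factors they need.

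The second question turns out to be a problem in convex geometry. An embedded manifold is *$m$-neighborly* if any $m$ of its points are exactly the contact set of a supporting hyperplane. In 1982 Perles asked for the least dimension $d(m,k)$ of a space containing an $m$-neighborly $k$-dimensional manifold; see [8]. The lower bound $m(k+1)$ is classical, and Vassiliev [9] gave topological lower bounds for stably neighborly embeddings. Kalai and Wigderson [8] proved $d(m,k)=O(m^2k)$, which is the best general upper bound known to us. Leroux and Rademacher [10] studied a relaxation in which only generic point sets are tested.

Our contributions are as follows. We first show that, under the constraint qualification of [5], the multiplier rule holds for all problems in $n$ variables exactly when any $n$ uncertain parameters can be chosen independently. We then prove our main result,
$$m(k+1)\le d(m,k)\le 3m(k+1)\qquad\text{for all } m,k\ge1,$$
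in which the upper bound is new. For $n\ge2$, a $k$-dimensional index cube and parameters ranging over $[0,\infty)$, the least number of continuous linear factors is exactly $d(n-1,k)+1$, and hence has order $nk$. For a zero gap on compact decision sets, we also find the leading constant, which is $2$, as $n,k\to\infty$ with $k$ a power of two. For parameters ranging over $[0,1]$, no finite linear model works, while ratios of two linear forms again need order $nk$ factors.

Like [8], our construction starts from a sum of squares of univariate polynomials in several test functions. Kalai and Wigderson take about $mk$ linear test functions, so that this sum has no unwanted zeros. We take only $k+1$ generic nonlinear ones, show that there are at most $mk$ unwanted zeros, and remove them by interpolation. Counting coincidences among function values is in the spirit of Sternfeld's work [11] on Kolmogorov's superposition theorem.

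Section 2 collects the tools and describes the model. Section 3 characterizes the coupled sets that support robust optimality conditions. Section 4 constructs the embeddings, and Sect. 5 applies them to the number of factors.

## 2 Preliminaries

We use the notation of [12]. The indicator function of a set $D$ is $\delta_D$, the conjugate of a function $\theta$ is $\theta^*$, and its epigraph is $\operatorname{epi}\theta$. We write $|Z|$ for cardinality, $\Delta_p$ for the unit simplex in $\mathbb R^p$, and $\mathbb R^{(T)}_+$ for the nonnegative families $(\eta_t)_{t\in T}$ with finite support. For a compact metric space $T$, $\mathcal C(T)$ denotes its space of continuous real functions.

The first lemma follows from the dimension theory of semialgebraic sets [13, Chap. 4].

**Lemma 2.1** *Let $E$ be a finite-dimensional real vector space, and let $B$ and $A\subseteq B\times E$ be semialgebraic. Suppose that every fibre of $A$ over $B$ is a linear subspace of $E$ of codimension greater than $\dim B$. Then the projection of $A$ to $E$ is nowhere dense.*

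*Proof* The dimension of $A$ is at most $\dim B$ plus the largest fibre dimension, so $\dim A<\dim E$. Projection and closure do not increase dimension. □

A continuous map $\psi:T\to\mathbb R^q$ is *$s$-regular* if the images of any $s$ distinct points are linearly independent. Let $\alpha(s)$ be the number of ones in the binary expansion of $s$.

**Lemma 2.2** *Let $\psi:[0,1]^k\to\mathbb R^q$ be $s$-regular.*

(i) [14] *We have $q\ge\lfloor s/2\rfloor k+\lceil s/2\rceil$.*

(ii) [15] *If $k$ is a power of two, then $q\ge k(s-\alpha(s))+\alpha(s)$.*

Part (i) follows from invariance of domain. Indeed, $(t_i,a_i)_i\mapsto\sum_i a_i\psi(t_i)$ is injective when $a_i>0$ and the $t_i$ range over $\lfloor s/2\rfloor$ disjoint open cubes. For odd $s$, one adds a term $a_0\psi(t_0)$ with $t_0$ fixed outside these cubes.

We also need Ostrand's form of Kolmogorov's superposition theorem.

**Lemma 2.3** [16] *Let $T$ be a compact metric space of covering dimension at most $k$. There exist $\varphi_0,\dots,\varphi_{2k}\in\mathcal C(T)$ such that every function in $\mathcal C(T)$ equals $\sum_{j=0}^{2k}G_j\circ\varphi_j$ for some continuous $G_j:\mathbb R\to\mathbb R$.*

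We now describe the model of [5]. Fix an infinite index set $T$ and nonempty sets $V_t\subseteq\mathbb R^r$, and put $V:=\prod_{t\in T}V_t$. The robust problem is
$$\text{(RUMFP)}\qquad \min_{x\in F}\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big),$$
where
$$F:=\{x\in C\mid h_t(x,v_t)\le0,\ \forall v_t\in V_t,\ t\in T\}.$$
Here $C\subseteq\mathbb R^n$ is closed and convex, and $F\ne\emptyset$. The functions $f_i,-g_i:\mathbb R^n\to\mathbb R$ are convex, with $f_i\ge0$ and $g_i>0$ on $F$. Each $h_t:\mathbb R^n\times\mathbb R^r\to\mathbb R$ is continuous, and convex in $x$. As in [5], continuity in $t$ is not required.

A *coupled uncertainty set* is a set $U\subseteq V$ with $\{v_t\mid v\in U\}=V_t$ for all $t$. All such sets give the same robust feasible set $F$. They differ in the scenarios available to the dual problem.

## 3 Robust approximate optimality conditions under coupled uncertainty

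In this section we determine when the certifying scenario can be taken from $U$. We begin with two notions from [5].

**Definition 3.1** Let $\epsilon\in\mathbb R^p_+$ and $\bar x\in F$, and put $\bar\mu_i:=f_i(\bar x)/g_i(\bar x)-\epsilon_i$. The point $\bar x$ is a *robust $\epsilon$-weakly efficient solution* if no $x\in F$ satisfies $f_i(x)/g_i(x)<\bar\mu_i$ for all $i$.

**Definition 3.2** Condition (RCQC) holds if the set
$$K:=\bigcup_{v\in V,\ \eta\in\mathbb R^{(T)}_+}\operatorname{epi}\Big(\sum_{t\in T}\eta_th_t(\cdot,v_t)\Big)^*+\operatorname{epi}\delta_C^*$$
is closed and convex.

Following [5], we always assume $\bar\mu\ge0$. Define
$$L(x;\lambda,\eta,v):=\sum_{i=1}^p\lambda_i\big(f_i(x)-\bar\mu_ig_i(x)\big)+\sum_{t\in T}\eta_th_t(x,v_t).$$
We consider the multiplier rule
$$\inf_{x\in C}L(x;\lambda,\eta,v)\ge0\quad\text{for some }(\lambda,\eta,v)\in\Delta_p\times\mathbb R_+^{(T)}\times U,\tag{1}$$
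and its version without attainment,
$$\sup_{(\lambda,\eta,v)\in\Delta_p\times\mathbb R_+^{(T)}\times U}\ \inf_{x\in C}L(x;\lambda,\eta,v)\ge0.\tag{2}$$
Each implies that $\bar x$ is a robust $\epsilon$-weakly efficient solution, because $L(x;\lambda,\eta,v)\le\max_i(f_i(x)-\bar\mu_ig_i(x))$ for $x\in F$. Our concern is the converse.

**Definition 3.3** The set $U$ is *$n$-exact* if (1) holds at every robust $\epsilon$-weakly efficient solution, for all $p$ and $\epsilon$ and every problem in $n$ variables satisfying (RCQC). It is *$n$-gap-free* if (2) holds at every such solution whenever $C$ is also compact.

**Definition 3.4** The set $U$ is *$n$-rectangular* if, for all distinct $t_1,\dots,t_n\in T$,
$$\{(v_{t_1},\dots,v_{t_n})\mid v\in U\}=V_{t_1}\times\dots\times V_{t_n}.$$
It is *densely $n$-rectangular* if the left side is always dense in the right side.

The next lemma is a form of the classical reduction to $n$ constraints; compare [17].

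**Lemma 3.1** *Assume* (RCQC). *Let $\theta:\mathbb R^n\to\mathbb R$ be convex and nonnegative on $F$. Then there exist $v\in V$ and $\eta\in\mathbb R_+^{(T)}$, with at most $n$ nonzero entries, such that $\theta+\sum_t\eta_th_t(\cdot,v_t)\ge0$ on $C$.*

*Proof* The function $\delta_F$ is the supremum of the functions $\delta_C+\sum_t\eta_th_t(\cdot,v_t)$. By [12, Theorems 16.4 and 16.5] and (RCQC), $\operatorname{epi}\delta_F^*=\operatorname{cl}\operatorname{co}K=K$. Fenchel duality therefore gives $(\xi,\beta)\in K$ with
$$\theta(x)+\langle\xi,x\rangle-\beta\ge0,\qquad\forall x\in\mathbb R^n.$$
By [12, Theorem 16.4], there are $v\in V$, a finite set $S\subseteq T$ and numbers $\eta^0_t>0$ such that
$$(\xi,\beta)\in\sum_{t\in S}\eta^0_t(a_t,b_t)+\operatorname{epi}\delta_C^*,\qquad (a_t,b_t)\in\operatorname{epi}h_t(\cdot,v_t)^*.$$
Consider the linear program
$$\min\Big\{\sum_{t\in S}\eta_tb_t\ \Big|\ \sum_{t\in S}\eta_ta_t=\sum_{t\in S}\eta_t^0a_t,\ \eta\ge0\Big\}.$$
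It is feasible. It is bounded below, since $b_t\ge\langle a_t,x_0\rangle$ for any $x_0\in F$. Hence it has a basic optimal solution $\eta$, with at most $n$ nonzero entries. For $x\in C$,
$$\sum_{t\in S}\eta_th_t(x,v_t)\ge\sum_{t\in S}\eta_t(\langle a_t,x\rangle-b_t)\ge\sum_{t\in S}\eta^0_t(\langle a_t,x\rangle-b_t)\ge\langle\xi,x\rangle-\beta\ge-\theta(x).\qquad\square$$

**Theorem 3.1** *Let $U$ be a coupled uncertainty set and $n\ge1$.*

(i) *$U$ is $n$-exact if and only if it is $n$-rectangular.*

(ii) *$U$ is $n$-gap-free if and only if it is densely $n$-rectangular.*

*Proof* ($\Leftarrow$) Let $\bar x$ be a robust $\epsilon$-weakly efficient solution. The convex functions $f_i-\bar\mu_ig_i$ are not simultaneously negative at any point of $F$. By [12, Theorem 21.1], $\sum_i\lambda_i(f_i-\bar\mu_ig_i)\ge0$ on $F$ for some $\lambda\in\Delta_p$. Lemma 3.1 gives $v\in V$ and $\eta$, supported in a set of $n$ indices, with $L(\cdot\,;\lambda,\eta,v)\ge0$ on $C$.

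If $U$ is $n$-rectangular, some element of $U$ agrees with $v$ at these indices, and (1) follows. If $U$ is densely $n$-rectangular, some sequence in $U$ converges to $v$ at these indices. For compact $C$, the corresponding Lagrangians converge uniformly on $C$, and (2) follows.

($\Rightarrow$) Fix distinct $t_1,\dots,t_n$ and points $a_i\in V_{t_i}$. Take $p=1$, $C=[-1,1]^n$, $f_1(x)=\sum_ix_i$, $g_1=1$, and
$$h_{t_i}(x,v_{t_i})=-x_i-\|v_{t_i}-a_i\|,\qquad h_t=-1\ \text{ for all other }t.$$
Then $F=[0,1]^n$, and $\bar x=0$ is a solution with $\epsilon=0$ and $\bar\mu=0$. We always have $K\subseteq\operatorname{epi}\delta_F^*$. Choosing $v_{t_i}=a_i$ shows that
$$K\supseteq\operatorname{epi}\delta^*_{\mathbb R^n_+}+\operatorname{epi}\delta_C^*=\operatorname{epi}\delta_F^*.$$
Thus (RCQC) holds.

For $v\in U$, the point with coordinates $x_i=-\min\{1,\|v_{t_i}-a_i\|\}$ lies in $C$ and satisfies $h_t(x,v_t)\le0$ for all $t$. Therefore, for every $\eta$,
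$$\inf_{x\in C}L(x;1,\eta,v)\le-\sum_{i=1}^n\min\{1,\|v_{t_i}-a_i\|\}.$$
So (1) forces some $v\in U$ to take the values $a_1,\dots,a_n$, and (2) forces elements of $U$ to approximate them. □

**Remark 3.1** The inequality in (1) says that $0$ is an approximate subgradient of $L+\delta_C$ at $\bar x$, with error $L(\bar x;\lambda,\eta,v)$. The sum rule turns this into the conditions of [5, Theorem 3.1], now with $v\in U$. For $p=1$, $g_1=1$ and $\epsilon=0$, condition (2) says that primal worst equals dual best, and (1) adds dual attainment.

**Remark 3.2** If $T$ is a metric space, part (i) is unchanged when only constraints jointly continuous in $(t,x,v_t)$ are allowed. Choose continuous $\rho_i\ge0$ with $\rho_i(t_j)=\delta_{ij}$, and use
$$h_t(x,v_t)=-\sum_i\rho_i(t)\big(x_i+\|v_t-a_i\|\big)-\operatorname{dist}(t,\{t_1,\dots,t_n\})$$
in the test problem. The set $F$ and the verification of (RCQC) are the same. Evaluating (1) at $x=0$ shows that $\eta$ is supported on those $t_i$ with $v_{t_i}=a_i$. Then $L=\sum_i(1-\eta_{t_i})x_i$, so every $\eta_{t_i}$ equals $1$. The necessity proof in part (ii) does use constraints that are discontinuous in $t$.

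**Example 3.1** Let $T=[0,1]$ and $V_t=[0,\infty)$. Let $U$ consist of the polynomials of degree at most $2n-2$ that are nonnegative on $T$. Squares of Lagrange basis polynomials show that $U$ is $n$-rectangular. It is not $(n+1)$-rectangular, since a member with $n$ interior zeros vanishes identically. Thus $U$ is $n$-exact but not $(n+1)$-exact. On $[0,1]^k$, the same construction uses $\binom{2n-2+k}{k}$ coefficients.

## 4 Neighborly embeddings

In this section $T$ is an infinite compact metric space and $V_t=[0,\infty)$ for all $t$. For a finite-dimensional subspace $W\subseteq\mathcal C(T)$, let $W_+$ be its cone of nonnegative functions. We seek small spaces $W$ for which $W_+$ satisfies Definition 3.4.

**Definition 4.1** Let $m\ge1$. A continuous map $\psi:T\to\mathbb R^d$ is *$m$-neighborly* if, for each $Y\subseteq T$ with $|Y|=m$, some affine function of $\psi$ is nonnegative on $T$ and vanishes exactly on $Y$. The least possible $d$ for $T=[0,1]^k$ is denoted by $d(m,k)$.

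Such a map is injective, and hence an embedding. Every $k$-manifold contains a $k$-cube, and the open cube is a manifold, so $d(m,k)$ is the number in Perles' question.

**Lemma 4.1** *Let $W\subseteq\mathcal C(T)$ be finite-dimensional and $m\ge1$.*

(i) *$W_+$ is $(m+1)$-rectangular if and only if every $m$-point subset of $T$ is the zero set of a member of $W_+$.*

(ii) *If $W_+$ is densely $(m+1)$-rectangular, then any basis of $W$ defines a $(2m+1)$-regular map.*

*Proof* (i) Suppose that $W_+$ is $(m+1)$-rectangular and $|Y|=m$. The members of $W_+$ that vanish on $Y$ have no other common zero. Choose among them a basis of their span. The sum of this basis has zero set $Y$.

Conversely, given $m+1$ points, we can find for each of them a member of $W_+$ that equals $1$ there and vanishes at the other $m$. Nonnegative combinations of these functions interpolate all nonnegative data.

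(ii) Suppose that a nontrivial relation $\sum_ta_tu(t)=0$, involving at most $2m+1$ points, holds for all $u\in W$. After changing sign if necessary, at most $m$ coefficients are negative and some $a_{t_0}$ is positive. Choose $u\in W_+$ sufficiently close to $1$ at $t_0$ and to $0$ wherever $a_t<0$. Then $\sum_ta_tu(t)>0$, a contradiction. □

The next lemma removes unwanted zeros.

**Lemma 4.2** *Let $u,\sigma\in\mathcal C(T)$, where $\sigma\ge0$ has zero set $Z$, and let $Y\subseteq Z$ be finite, possibly empty. Suppose that $u>0$ on $Z\setminus Y$, and that $|u|\le c\sigma$ on an open set $O\supseteq Y$ for some constant $c$. Then, for all large $M$, the function $u+M\sigma$ is nonnegative and has zero set $Y$.*

*Proof* The assumptions give $u=0$ on $Y$ and $O\cap Z=Y$. For $M>c$, we have $u+M\sigma\ge(M-c)\sigma>0$ on $O\setminus Y$. The compact set $\{u\le0\}\setminus O$ does not meet $Z$, so $u+M\sigma>0$ there for large $M$. At all remaining points outside $O$, $u>0$. □

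The key step is the choice of test functions.

**Lemma 4.3** *Let $T=[0,1]^k$, $m\ge1$ and $N:=m(k+1)$. There exist polynomials $\varphi_0,\dots,\varphi_k$, $w_0,\dots,w_k$ and $\gamma_1,\dots,\gamma_N$ on $\mathbb R^k$ with the following properties.*

(a) *At each point of $T$, the gradients $\nabla\varphi_1,\dots,\nabla\varphi_k$ are linearly independent and all $w_j$ are positive.*

(b) *Let $Z\subseteq T$ with $|Z|\le N+1$. If $a\in\mathbb R^Z$ satisfies*
$$\sum_{z\in Z:\ \varphi_j(z)=c}a_zw_j(z)=0,\qquad j=0,\dots,k,\quad c\in\mathbb R,\tag{3}$$
*then $a=0$.*

(c) *Let $Y\subseteq Z\subseteq T$ with $|Y|=m$, $|Z|\le N$ and $\varphi_j(Z)=\varphi_j(Y)$ for all $j$. If $a\in\mathbb R^Z$ and $\xi\in(\mathbb R^k)^Y$ satisfy*
$$\sum_{y\in Y:\ \varphi_j(y)=c}\langle\xi_y,\nabla\varphi_j(y)\rangle=0,\qquad j=0,\dots,k,\quad c\in\mathbb R,\tag{4}$$
$$\sum_{z\in Z}a_z\gamma_l(z)+\sum_{y\in Y}\langle\xi_y,\nabla\gamma_l(y)\rangle=0,\qquad l=1,\dots,N,\tag{5}$$
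*then $a=0$ and $\xi=0$.*

*Proof* Let $\Pi$ be the space of polynomials of degree at most $2N+1$. Values and gradients of a member of $\Pi$ can be prescribed independently at any $N+1$ distinct points. To see this, for each point $z$ use affine multiples of $\prod_{z'\ne z}\|t-z'\|^2$.

Let $E:=\Pi^{2(k+1)+N}$ be the space of all choices $(\varphi,w,\gamma)$. Property (a) holds on a nonempty open subset of $E$. It suffices to show that (b) and (c) fail only on nowhere dense sets.

Suppose that (b) fails. Discard the points with $a_z=0$, list the others as $z_1,\dots,z_\ell$, and normalize $\|a\|=1$. The values of $\varphi_j$ define a partition $\mathcal P_j$ of $\{1,\dots,\ell\}$. Put $b:=\sum_{j=0}^k|\mathcal P_j|$, the total number of blocks. There are finitely many possibilities for $\ell$ and the partitions, so we may fix them.

The data $(z,a)$ range over a semialgebraic set $B$ of dimension $(k+1)\ell-1$. For fixed data, requiring each $\varphi_j$ to be constant on the blocks of $\mathcal P_j$ imposes $(k+1)\ell-b$ independent linear conditions on $\varphi$. Equations (3), one for each block, impose $b$ linear conditions on $w$. These are independent because the blocks of each partition are disjoint and all $a_i\ne0$. The total codimension is $(k+1)\ell>\dim B$, and Lemma 2.1 applies.

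Now suppose that (c) fails. List $Z$ as $z_1,\dots,z_\ell$, with $Y=\{z_1,\dots,z_m\}$, and normalize $\|(a,\xi)\|=1$. Define $\mathcal P_j$ and $b$ as before. Put $S:=\{i\le m\mid\xi_{z_i}\ne0\}$ and $s:=|S|$. Let $b_S$ count the blocks, over all $k+1$ partitions, that meet $S$. Since $\varphi_j(Z)=\varphi_j(Y)$, every block meets $\{1,\dots,m\}$. Each partition therefore has at most $m-s$ blocks that miss $S$, and so
$$b-b_S\le(k+1)(m-s).\tag{6}$$

Fix $\ell$, $S$ and the partitions. The data $(z,a,\xi)$ range over a semialgebraic set $B$ of dimension $(k+1)\ell+ks-1$. For fixed data, we have three groups of linear conditions:

- Constancy on the blocks gives $(k+1)\ell-b$ conditions on the values of the $\varphi_j$.
- Equations (4) give $b_S$ nontrivial conditions on their gradients. For each $j$, these involve disjoint sets of points.
- Equations (5) give one nontrivial condition on each of the $N$ polynomials $\gamma_l$, since $(a,\xi)\ne0$.

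All these conditions are independent by the interpolation property of $\Pi$. By (6), their number is at least
$$(k+1)\ell-(k+1)(m-s)+N=(k+1)(\ell+s)>\dim B.$$
Lemma 2.1 applies again. □

For an $m$-point set $Y\subseteq T$, define
$$P_j(\tau):=\prod_{c\in\varphi_j(Y)}(\tau-c),\qquad Z(Y):=\{t\in T\mid\varphi_j(t)\in\varphi_j(Y)\text{ for all }j\}.\tag{7}$$
Each $P_j$ has degree at most $m$ and simple roots. The set $Z(Y)$ contains $Y$ and is the common zero set of the functions $P_j\circ\varphi_j$. For the polynomials of Lemma 4.3,
$$|Z(Y)|\le N.\tag{8}$$
Indeed, on $N+1$ points of $Z(Y)$, system (3) would have at most $m(k+1)=N$ nontrivial equations. It would then have a nonzero solution, contrary to (b).

We can now prove the main result.

**Theorem 4.1** *For all integers $m,k\ge1$,*
$$m(k+1)\le d(m,k)\le3m(k+1).$$
*The upper bound is realized by a smooth embedding with polynomial components.*

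*Proof* If $\psi:[0,1]^k\to\mathbb R^d$ is $m$-neighborly, then $(1,\psi)$ is $(2m+1)$-regular by Lemma 4.1. Lemma 2.2(i) gives $d+1\ge m(k+1)+1$.

For the upper bound, take the polynomials of Lemma 4.3. Let $\psi$ have the $3m(k+1)$ components
$$\varphi_j^{\,i}\quad(0\le j\le k,\ 1\le i\le2m),\qquad\gamma_l\quad(1\le l\le N).$$
Let $W$ be the span of these functions and the constant $1$. Fix an $m$-point set $Y$ and write $Z:=Z(Y)$. By (7) and (8), the pair $Y\subseteq Z$ satisfies the assumptions of (c).

We claim that the linear map
$$W\to\mathbb R^Z\times(\mathbb R^k)^Y,\qquad u\mapsto(u|_Z,\nabla u|_Y),$$
is onto. Let $(a,\xi)$ be orthogonal to its range. Testing with $u=\gamma_l$ gives (5). Next, fix $j$ and $c\in\varphi_j(Y)$. Hermite interpolation gives a polynomial $R$ of degree at most $2m-1$ that vanishes on $\varphi_j(Y)$, with $R'(c)=1$ and $R'=0$ on $\varphi_j(Y)\setminus\{c\}$. The function $R\circ\varphi_j\in W$ vanishes on $Z$, and testing with it gives (4). By (c), $(a,\xi)=0$. This proves the claim.

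We may therefore choose $u\in W$ with
$$u=0\ \text{ and }\ \nabla u=0\ \text{ on }Y,\qquad u=1\ \text{ on }Z\setminus Y.$$
The function $\sigma:=\sum_{j=0}^k(P_j\circ\varphi_j)^2$ belongs to $W_+$ and has zero set $Z$. Its Hessian at $y\in Y$ is
$$2\sum_{j=0}^kP_j'(\varphi_j(y))^2\,\nabla\varphi_j(y)\nabla\varphi_j(y)^{\top}.$$
This matrix is positive definite, by (a) and the simplicity of the roots of $P_j$. Since $u(t)=O(\|t-y\|^2)$ near each $y\in Y$, the function $|u|$ is bounded by a multiple of $\sigma$ near $Y$. By Lemma 4.2, $u+M\sigma\in W$ is nonnegative with zero set $Y$ for large $M$.

Thus $\psi$ is $m$-neighborly, and in particular injective. By (a), it is also an immersion. □

When approximate interpolation is enough, the weights $w_j$ can replace the functions $\gamma_l$.

**Theorem 4.2** *Let $T=[0,1]^k$ and $m\ge1$. There is a space $W$ of polynomials with $\dim W\le(2m+1)(k+1)$ that contains a function positive on $T$ and for which $W_+$ is densely $(m+1)$-rectangular.*

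*Proof* With the polynomials of Lemma 4.3, let
$$W:=\operatorname{span}\{w_j\varphi_j^{\,i}\mid0\le j\le k,\ 0\le i\le2m\}.$$
This space contains $w_0>0$. Since $W_+$ is a convex cone, it suffices to approximate the data equal to $0$ on an $m$-point set $Y$ and to $1$ at a point $t_0\notin Y$.

The function $\sigma:=\sum_jw_j(P_j\circ\varphi_j)^2\in W_+$ has zero set $Z:=Z(Y)$. If $t_0\notin Z$, a multiple of $\sigma$ takes the required values.

Suppose that $t_0\in Z$. The restriction map $W\to\mathbb R^Z$ is onto. Indeed, let $a$ be orthogonal to its range. Testing with $w_j\cdot(R\circ\varphi_j)$, where $R$ runs through the Lagrange basis for $\varphi_j(Y)$, gives (3). Hence $a=0$ by (8) and (b).

Choose $u\in W$ with $u(t_0)=1$ and $u=0$ on $Z\setminus\{t_0\}$. For $\delta>0$, the function $u+\delta w_0$ is positive on $Z$. Lemma 4.2, with the empty set in place of $Y$, gives $u+\delta w_0+M\sigma\in W_+$ for some $M$. Its values on $Y\cup\{t_0\}$ are those of $u+\delta w_0$. Letting $\delta\to0$ finishes the proof. □

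**Remark 4.1** It follows that $(2m+1)(k+1)$ fixed polynomial moments determine every nonnegative combination of at most $m$ Dirac measures among all finite nonnegative Borel measures on the cube. No separation of the atoms is needed. A measure with the same moments integrates $\sigma$ to zero, so it is supported on $Z(Y)$, where $W$ interpolates arbitrary values.

An upper bound of the same order holds for all compact index sets of finite dimension.

**Theorem 4.3** *Let $T$ be an infinite compact metric space of covering dimension at most $k$. For every $m\ge1$, there is an $m$-neighborly embedding of $T$ in $\mathbb R^{2m(2k+1)}$.*

*Proof* Take $\varphi_0,\dots,\varphi_{2k}$ from Lemma 2.3, and let $\psi$ have the components $\varphi_j^{\,i}$, $1\le i\le2m$. Given an $m$-point set $Y$, define $P_j$ and $Z(Y)$ by (7), and write
$$\operatorname{dist}(\cdot,Y)=\sum_jG_j\circ\varphi_j.$$
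Choose polynomials $R_j$ of degree at most $2m-1$ with $R_j=G_j$ and $R_j'=0$ on $\varphi_j(Y)$. Put $u:=\sum_jR_j\circ\varphi_j$ and $\sigma:=\sum_j(P_j\circ\varphi_j)^2$. Both are affine functions of $\psi$.

On the zero set $Z(Y)$ of $\sigma$, we have $u=\operatorname{dist}(\cdot,Y)$. For $c\in\varphi_j(Y)$, we also have $R_j(\tau)-R_j(c)=O(P_j(\tau)^2)$ as $\tau\to c$. Since $u=0$ on $Y$, it follows that $|u|$ is bounded by a multiple of $\sigma$ near $Y$. Lemma 4.2 now applies. □

## 5 The number of factors needed for robust duality

We return to (RUMFP), with $T=[0,1]^k$ and scalar uncertain parameters.

**Definition 5.1** A coupled uncertainty set $U$ is a *linear model with $q$ factors* if
$$U=\{t\mapsto\langle\omega,\psi(t)\rangle\mid\omega\in\Omega\}$$
for some $\Omega\subseteq\mathbb R^q$ and some continuous $\psi:T\to\mathbb R^q$. It is a *fractional model with $q$ factors* if its members are the functions $\langle\omega,\psi(t)\rangle/\langle\omega,\chi(t)\rangle$, $\omega\in\Omega$, where $\chi:T\to\mathbb R^q$ is also continuous and all denominators are positive on $T$.

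For $V_t=[0,\infty)$, let $q(n,k)$ and $q_0(n,k)$ be the least numbers of factors in an $n$-exact and an $n$-gap-free linear model, respectively.

**Theorem 5.1** *Let $n\ge2$, $k\ge1$, $T=[0,1]^k$ and $V_t=[0,\infty)$ for all $t$.*

(i) *We have $q(n,k)=d(n-1,k)+1$. Consequently,*
$$(n-1)(k+1)+1\le q(n,k)\le3(n-1)(k+1)+1.$$

(ii) *We have*
$$(n-1)(k+1)+1\le q_0(n,k)\le(2n-1)(k+1).$$

(iii) *If $k$ is a power of two, then*
$$q_0(n,k)\ge k\big(2n-1-\alpha(2n-1)\big)+\alpha(2n-1).$$
*Hence $q_0(n,k)/(nk)\to2$ as $n,k\to\infty$ with $k$ a power of two.*

*Both upper bounds are realized by closed convex cones of polynomials.*

*Proof* Put $m:=n-1$. Given an $m$-neighborly map into $\mathbb R^d$, let $W$ be the span of its components and $1$. By Lemma 4.1(i) and Theorem 3.1(i), $W_+$ is an $n$-exact linear model. Thus $q(n,k)\le d(m,k)+1$.

Conversely, let $U$ be an $n$-exact linear model with $q$ factors, and let $W$ be its span. Then $\dim W\le q$ and $U\subseteq W_+$. By the same two results, every $m$-point set is the zero set of a member of $W_+$. Adding two such functions with disjoint zero sets gives a positive $w\in W$. Extend the constant $1$ to a basis of $\{u/w\mid u\in W\}$. The other basis elements form an $m$-neighborly map, so $d(m,k)\le q-1$. Theorem 4.1 now gives (i).

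The upper bound in (ii) follows from Theorems 4.2 and 3.1(ii). The cone there is a coupled uncertainty set because it contains $0$ and a positive function.

Finally, let $W$ be the span of an $n$-gap-free linear model. By Theorem 3.1(ii), $W_+$ is densely $n$-rectangular. By Lemma 4.1(ii), a basis of $W$ defines a $(2n-1)$-regular map. Lemma 2.2 gives the lower bounds in (ii) and (iii). The limit follows from $\alpha(2n-1)\le\log_2(2n)$. □

For bounded parameters, linear and fractional models behave differently.

**Theorem 5.2** *Let $n\ge2$, $k\ge1$, $T=[0,1]^k$ and $V_t=[0,1]$ for all $t$.*

(i) *No linear model with finitely many factors is $n$-gap-free, and hence none is $n$-exact.*

(ii) *There is an $n$-exact fractional model with convex $\Omega$ and at most $6(n-1)(k+1)+2$ factors.*

(iii) *Every $n$-gap-free fractional model has at least $\lfloor n/2\rfloor k+\lceil n/2\rceil$ factors.*

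*Proof* (i) A bounded subset of a finite-dimensional subspace of $\mathcal C(T)$ is equicontinuous. So there are $t\ne t'$ with $|v_t-v_{t'}|\le1/2$ for all $v\in U$. Thus $U$ is not densely $n$-rectangular, and Theorem 3.1(ii) applies.

(ii) Take the space $W$ from the proof of Theorem 4.1 with $m=n-1$. Put
$$\Omega:=\{(u,u')\in W_+\times W_+\mid u+u'>0\text{ on }T\},\qquad U:=\Big\{\frac{u}{u+u'}\ \Big|\ (u,u')\in\Omega\Big\}.$$
This model has $2\dim W$ factors, and $\Omega$ is convex. Given distinct $t_1,\dots,t_n$, choose $u_i\in W_+$ with zero set $\{t_j\mid j\ne i\}$. Then $\sum_iu_i>0$ on $T$. For $a\in[0,1]^n$, the pair $u=\sum_ia_iu_i$, $u'=\sum_i(1-a_i)u_i$ gives a scenario with value $a_i$ at $t_i$. Hence $U$ is $n$-rectangular, and Theorem 3.1(i) applies.

(iii) We show that $2\psi-\chi$ is $n$-regular. Suppose that $\sum_{i=1}^na_i(2\psi-\chi)(t_i)=0$, with distinct $t_i$ and $a\ne0$. By Theorem 3.1(ii), some $\omega\in\Omega$ gives a scenario $v$ such that $2v_{t_i}-1$ has the sign of $a_i$ whenever $a_i\ne0$. Taking the inner product with $\omega$ yields
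$$0=\sum_ia_i(2v_{t_i}-1)\langle\omega,\chi(t_i)\rangle>0,$$
a contradiction. Lemma 2.2(i) gives the bound. □

**Example 5.1** Take $n=100$, $T=[0,1]^3$ and $V_t=[0,\infty)$. The polynomial model of Example 3.1 has $1{,}333{,}300$ factors. By Theorem 5.1, the multiplier rule can be guaranteed with $1189$ factors, and a zero gap on compact decision sets with $796$. Neither guarantee is possible for a linear model with fewer than $397$.

## 6 Conclusions

Under (RCQC), robust duality in $n$ variables requires only that any $n$ uncertain parameters can be chosen independently. For $n\ge2$ and a $k$-dimensional index cube, this takes order $nk$ factors, both for linear models with values in $[0,\infty)$ and for fractional models with values in $[0,1]$. The underlying construction determines Perles' number $d(m,k)$ within a factor of three.

The exact value of $d(m,k)$ remains open. Since $q\ge q_0$, Theorem 5.1 places $d(m,k)/(mk)$ asymptotically between $2$ and $3$ as $m,k\to\infty$ with $k$ a power of two. Our polynomials come from a genericity argument, and we give no bounds on their conditioning. Explicit and numerically stable constructions would be of interest.
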